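# Near-Optimal Joint Certification of Nearest Neighbors against Data Poisoning and Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

By tampering with a few training examples, an attacker can make a classifier err on clean inputs (data poisoning) or on inputs carrying a trigger (backdoor). Jia, Liu, Cao, and Gong certified $k$ nearest neighbors (kNN) and radius nearest neighbors (rNN) against such attacks. They treat testing examples one at a time for kNN and in small groups for rNN, and the resulting bounds can be arbitrarily loose. We certify the entire testing dataset jointly, for both algorithms, in deterministic polynomial time. Against $e$ poisoned examples, our certificate matches the best one obtainable from neighbor lists, up to $\varepsilon e$ votes and a $\delta$ fraction of the testing examples. It takes time $N^{O(\varepsilon^{-2}\log(1/\delta))}$ on inputs of size $N$, for every $k$, $e$, metric, and dimension. We prove that this exponent is optimal under Gap-ETH. For $\ell_1$ and $\ell_2$ distances on quantized features of any dimension, we also approximate the true certified accuracy, with a further tolerance of $1+\eta$ on the distances to poisoned examples.

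## 1 Introduction

Training data often comes from sources that an attacker can influence. Modified, added, or removed examples can lower the accuracy of the learnt classifier (Biggio et al., 2012) or plant a backdoor in it (Gu et al., 2017). A certified defense proves a lower bound on the *certified accuracy* $CA(e)$, the worst testing accuracy over all attacks on at most $e$ training examples.

Most certified defenses count votes. Jia et al. (2022) observed that a poisoned example corrupts at most one voter of kNN or rNN, so a prediction is safe while $e$ is below half of its lead. They also introduced *joint certification*, which uses the fact that one attack must serve for all testing examples. For rNN, they certify groups of examples whose predicted labels are distinct. They left better groupings and other learning algorithms as open directions.

Existing methods fall short in one of two ways. First, *the efficient certificates have no guarantee of tightness*. A group holds at most one example per label, each added example is counted against every testing input, and the grouping argument does not cover kNN. Second, *the methods with such a guarantee take exponential time in the worst case*. Chen et al. (2022) certify bagging jointly by integer programming. Centurion et al. (2023) approximate the best label-flipping attack on kNN in time doubly exponential in $k$ and the dimension, whereas Jia et al. use $k=5{,}000$ on image features.

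We show that joint certification can be both polynomial-time and nearly tight. We first identify the best certificate that can be deduced from the neighbor lists of the testing inputs, denoted $CA_\infty(e)$. No grouping method can exceed it. We then approximate it by summarizing each attack with a weighted sample of constant size. For rNN with a fixed number of labels, for instance, we compute in polynomial time a number $L$ with
$$CA_\infty(\lfloor(1+\varepsilon)e\rfloor)-\delta\le L\le CA_\infty(e)\le CA(e).$$
For kNN, the tolerance is $\varepsilon e$ votes instead of $\varepsilon e$ poisoned examples, and we prove that the displayed guarantee is NP-hard to achieve. Under $\ell_1$ and $\ell_2$ distances we go beyond neighbor lists and account for where an added example can actually lie.

Our results are theoretical, and the constants in the exponents are large. We compare with earlier certificates on explicit instances, where they certify accuracy 0 and ours certify accuracy close to 1.

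This paper contributes the following:

- A joint certificate for kNN and rNN over the whole testing dataset that is optimal given the neighbor lists, with a polynomial-time approximation scheme (Theorems 2 and 3).
- An approximation scheme for the true certified accuracy under $\ell_1$ and $\ell_2$ distances in any dimension, with tolerances on votes and distances (Theorem 4).
- A lower bound matching the exponent of Theorem 3 in both $\varepsilon$ and $\delta$ (Theorem 5).

## 2 Problem Setup

**Learning setting:** The training dataset $D_{tr}$ is a multiset of $n$ *clean* examples with labels in $[c]$, where $c\ge2$. The testing dataset is $\{(\mathbf x_i,y_i)\}_{i=1}^t$. The neighbors of an input are its $k$ closest training examples (kNN), or those within distance $r$ (rNN). As in Jia et al. (2022), a fixed ranking of examples breaks distance ties, and the larger label wins a tied vote. The *list* of $\mathbf x_i$ is the resulting order of the clean examples. For rNN, the list also marks which examples lie within distance $r$.

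If $s_l$ neighbors of $\mathbf x_i$ have label $l$, its *margin* is
$$\min_{b\ne y_i}\big(s_{y_i}-s_b+\mathbb I(y_i>b)\big).$$
The prediction is correct exactly when the margin is positive.

**Data poisoning attacks and backdoor attacks:** An attack of poisoning size at most $e$ removes at most $e$ examples and adds at most $e$ examples. A modification does one of each. This is equivalent to the condition $\max\{|D_{tr}^*|,|D_{tr}|\}-|D_{tr}^*\cap D_{tr}|\le e$ that Jia et al. impose on the poisoned dataset $D_{tr}^*$. For backdoor attacks, the $\mathbf x_i$ carry the trigger. We certify sizes $1\le e\le n$, and for kNN we assume $k+e\le n$.

**Covers:** We describe what the certifier knows about added examples as follows. A *box* $\pi$ consists of intervals $\pi_i=[\pi_i^-,\pi_i^+]\subseteq[0,\infty]$ for $i\in[t]$. A finite set $\mathcal P$ of boxes is a *cover* if every possible input $\mathbf z$ has a box $\pi\in\mathcal P$ with $\operatorname{dist}(\mathbf z,\mathbf x_i)\in\pi_i$ for all $i$.

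A *$\mathcal P$-attack* of size $e$ is a pair $(R,A)$. Here $R$ is a set of at most $e$ removed clean examples, and $A$ is a multiset of at most $e$ added examples, each given by a pair $(\pi,l)\in\mathcal P\times[c]$. A *placement* for $\mathbf x_i$ gives each added example a distance in its interval $\pi_i$. It then sorts the added and surviving examples by distance, breaking ties in any way that preserves the clean order. Let $\mu_i(R,A)$ be the least margin of $\mathbf x_i$ over all placements.

**Certified accuracy:** $CA(e)$ is the least testing accuracy over attacks of poisoning size at most $e$. For $\Delta\ge0$, define
$$CA_{\mathcal P}(e,\Delta)=\min_{(R,A)}\frac1t\sum_{i=1}^t\mathbb I\big(\mu_i(R,A)>\Delta\big),\qquad CA_{\mathcal P}(e)=CA_{\mathcal P}(e,0),$$
where $(R,A)$ ranges over $\mathcal P$-attacks of size $e$. We write $CA_\infty$ for the cover whose only box is $[0,\infty]^t$. Every real attack gives a $\mathcal P$-attack in which the true distances form a placement. Enlarging boxes only permits more placements. Hence
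$$CA_\infty(e,\Delta)\le CA_{\mathcal P}(e,\Delta)\le CA_{\mathcal P}(e)\le CA(e).\tag{1}$$

Throughout, $N\ge\max(n,t,c)$ is the input size, which includes the distances from testing to clean inputs and any given cover. The tolerances $\varepsilon,\delta,\eta\le1/2$ are reciprocals of integers.

## 3 Certified Accuracy of kNN and rNN

We begin with a formula for the margin of one testing example under a given attack. We then optimize over attacks for all testing examples together, and finally show that the running time is essentially optimal.

### 3.1 Individual Certification

In kNN, removals pull in distant examples and additions push out close ones. We handle this by minimizing over the position at which the neighborhood ends.

**Cuts:** Fix $i$. Let $d_1\le\dots\le d_n$ be the distances along its list, and put $d_0=0$ and $d_{n+1}=\infty$. For kNN, a *cut* is a pair $(\tau,\rho)$ with $0\le\tau\le n$ and $d_\tau\le\rho\le d_{\tau+1}$. It has a *lower set* and an *upper set*. Both contain the survivors among the first $\tau$ clean examples. The lower set also contains the added examples with $\pi_i^+<\rho$, and the upper set those with $\pi_i^-\le\rho$. Only $O(n+|\mathcal P|)$ cuts give different conditions.

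For rNN there is one cut. Both sets contain the survivors within distance $r$. The lower set also contains the added examples with $\pi_i^+\le r$, and the upper set those with $\pi_i^-\le r$.

Let $s^-$ and $s^+$ be the sizes of the lower and upper sets, and let $s_l^-$ and $s_l^+$ count their members of label $l$.

**Theorem 1 (Individual Certification).** *Write $y=y_i$. For kNN,*
$$\mu_i(R,A)=\min_{\text{cuts},\ b\ne y}\Big[\mathbb I(y>b)+\max\big\{s_y^--s_b^+,\ \ s_y^--s_b^-+s^--k,\ \ s_y^+-s_b^++k-s^+\big\}\Big].\tag{2}$$
*For rNN, the same formula holds with only the first term of the maximum.*

*Proof.* Deferred to Appendix A. ∎

**Stability of the margin:** Encode $R$ by its indicator vector $u$ and $A$ by its multiplicity vector $w$. Every count in (2) is affine in $(u,w)$, so (2) defines $\mu_i(u,w)$ for all real vectors.

Order the clean examples in two ways: by the list of $\mathbf x_i$, and by label and then list. Order $\mathcal P\times[c]$ in four ways: by $\pi_i^-$, by $\pi_i^+$, and by label followed by either of these. For a vector on either index set, let $\|\cdot\|_i$ be the largest absolute value of its sum over an interval of one of these orders.

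Each count is a constant, minus an interval sum of $u$, plus an interval sum of $w$. Each term of the maximum involves at most three counts. Therefore
$$|\mu_i(u,w)-\mu_i(u',w')|\le3\big(\|u-u'\|_i+\|w-w'\|_i\big).\tag{3}$$

### 3.2 Joint Certification

**The best certificate from neighbor lists:** A certificate is *list-based* if it depends only on $c$, $k$, $e$, the labels, and the lists, and is at most $CA(e)$ on every instance. This includes every valid certificate computed from vote counts, however it groups the testing examples.

**Theorem 2.** *$CA_\infty(e)$ is the largest list-based certificate. Specifically, given any labels and lists, one can construct in polynomial time an instance on $\{0,1\}^d$, under $\ell_1$ or $\ell_2$ distance, that has these labels and lists and satisfies $CA(e)=CA_\infty(e)$ for all $e$.*

*Proof.* Deferred to Appendix B. ∎

**Certifying the whole testing dataset:** The definition of $CA_{\mathcal P}(e)$ ranges over exponentially many attacks. Our main theorem replaces them with polynomially many samples. The sampling step follows Lipton et al. (2003) and Cheng et al. (2015). A rescaled sample is not itself an attack, because it may remove the same clean example many times. We therefore keep only the samples that resemble a feasible removal on most testing examples.

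**Theorem 3 (Joint Certification).** *For kNN and rNN, given any cover $\mathcal P$, a deterministic algorithm computes in time $N^{O(\varepsilon^{-2}\log(1/\delta))}$ a number $L$ such that*
$$CA_{\mathcal P}(e,\varepsilon e)-\delta\ \le\ L\ \le\ CA_{\mathcal P}(e)\ \le\ CA(e).$$
*The constant in the exponent is absolute.*

*Proof.* Put
$$\theta=\varepsilon/30,\qquad\Delta=\theta e,\qquad\beta=\delta/5,\qquad m=\lceil9\theta^{-2}\ln(8/\beta)\rceil.$$
If $e<m$, we enumerate all $\mathcal P$-attacks and return $CA_{\mathcal P}(e)$ using Theorem 1. Assume from now on that $e\ge m$.

A *sketch* is $s/m$ times a sum of $m$ standard basis vectors, where $s\in\{0,\dots,e\}$. Two vectors $v,v'$ are *close* if
$$\frac1t\sum_{i=1}^t\max\{\|v-v'\|_i-\Delta,\ 0\}\le\beta\Delta.\tag{4}$$
Close vectors satisfy $\|v-v'\|_i\le2\Delta$ for all but at most $\beta t$ indices $i$.

*The algorithm.* Call a sketch $\hat u\in\mathbb R^n$ *admissible* if it is close to some $v\in[0,1]^n$ with $\sum_jv_j\le e$. Each summand of (4) is a maximum of $O(n^2)$ affine functions of $v$, so a linear program decides admissibility. Return
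$$L=\min_{\hat u,\hat w}\ \frac1t\sum_{i=1}^t\mathbb I\big(\mu_i(\hat u,\hat w)>12\Delta\big)-2\beta,\tag{5}$$
where $\hat u$ ranges over admissible sketches and $\hat w$ over all sketches indexed by $\mathcal P\times[c]$. There are at most $(e+1)^2(nc|\mathcal P|)^m$ pairs, which gives the running time.

*Validity.* Let $v$ be a nonnegative integer vector on either index set, with total $s\le e$. We claim that some sketch is close to $v$. This is trivial if $s=0$. Otherwise, draw $m$ coordinates independently from the distribution $v/s$ and form the sketch $\hat v$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $m$ samples has maximum error above $x$ with probability at most $2\exp(-2mx^2)$. An interval is a difference of two prefixes, and there are at most four orders. Hence
$$\Pr[\|\hat v-v\|_i>x]\le8\exp\big(-mx^2/(2e^2)\big).$$
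Integrating over $x\ge\Delta$ gives
$$\mathbb E\max\{\|\hat v-v\|_i-\Delta,0\}\le\frac{8\Delta}{m\theta^2}\exp(-m\theta^2/2)\le\beta\Delta.$$
Averaging over $i$ shows that some outcome satisfies (4), which proves the claim.

Let $(u,w)$ attain $CA_{\mathcal P}(e)$, and take sketches $\hat u,\hat w$ close to $u,w$. Then $\hat u$ is admissible. By (3), $\mu_i(u,w)\ge\mu_i(\hat u,\hat w)-12\Delta$ for all but at most $2\beta t$ indices. Thus $CA_{\mathcal P}(e)\ge L$.

*Near-optimality.* Let $v$ be a nonnegative real vector with total at most $e$. Round its coordinates independently to adjacent integers, preserving their means. The errors are centered, bounded by 1 in absolute value, and have total variance at most $e$. By Freedman's (1975) maximal inequality, some prefix sum in a fixed order reaches $x$ in absolute value with probability at most $2\exp(-x^2/(2(e+x)))$. For $x=\Delta/2$, this is at most $2\exp(-\theta^2e/9)\le\beta/4$, because $e\ge m$.

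So for each $i$, with probability at least $1-\beta$, the rounding error has $\|\cdot\|_i\le\Delta$. In that event the rounded total is at most $e+\Delta$. Whenever the total exceeds $e$, discard arbitrary units until it equals $e$. The result $\bar v$ is a nonnegative integer vector with total at most $e$, and
$$\Pr[\|\bar v-v\|_i>2\Delta]\le\beta\quad\text{for every }i.$$
If $v\in[0,1]^n$, then $\bar v\in\{0,1\}^n$.

Now let $(\hat u,\hat w)$ attain (5), and let $v$ witness that $\hat u$ is admissible. Round $v$ to $u$ and $\hat w$ to $w$ as above. Every outcome $(u,w)$ is a $\mathcal P$-attack of size $e$. For some outcome, all but at most $3\beta t$ indices satisfy
$$\|u-v\|_i\le2\Delta,\qquad\|v-\hat u\|_i\le2\Delta,\qquad\|w-\hat w\|_i\le2\Delta.$$
For these indices, (3) shows that $\mu_i(\hat u,\hat w)\le12\Delta$ implies $\mu_i(u,w)\le30\Delta=\varepsilon e$. Hence $CA_{\mathcal P}(e,\varepsilon e)\le(L+2\beta)+3\beta=L+\delta$. ∎

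For rNN, the tolerance on votes can be moved to the poisoning size.

**Corollary 1.** *For rNN under any metric, one can compute in time $N^{O(c^2\varepsilon^{-2}\log(1/\delta))}$ a number $L$ with*
$$CA_\infty(\lfloor(1+\varepsilon)e\rfloor)-\delta\le L\le CA_\infty(e).$$

*Proof.* Apply Theorem 3 to the cover $\{[0,\infty]^t\}$ with tolerance $\varepsilon/c$. Take an attack attaining $CA_\infty(e,\varepsilon e/c)$, and add $q=\lfloor\varepsilon e/c\rfloor$ further examples of each label. This raises every $s_b^+$ by $q$ and leaves every $s_y^-$ unchanged. Margins are integers, so each $\mu_i\le\varepsilon e/c$ becomes nonpositive. Thus $CA_\infty(e+cq)\le CA_\infty(e,\varepsilon e/c)$. Finally, $e+cq\le\lfloor(1+\varepsilon)e\rfloor$. ∎

In both results, taking $\delta=1/(2t)$ and rounding $L$ up to a multiple of $1/t$ removes the term $\delta$. The running time is then quasi-polynomial.

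**Using the geometry of the inputs:** A list-based certificate must allow one added example to be near every testing input. We now remove this pessimism. Suppose all inputs, including poisoned ones, lie in $\{0,\dots,Q\}^d$, as images do, and take $N\ge\max(d,Q)$. Write $CA_\eta$ for the cover that has, for each input $\mathbf z$, the box
$$\pi_i=\big[\operatorname{dist}(\mathbf z,\mathbf x_i)/(1+\eta),\ (1+\eta)\operatorname{dist}(\mathbf z,\mathbf x_i)\big].$$
This cover is exponentially large, but a polynomial-size substitute can be computed.

**Theorem 4.** *For kNN and rNN under $\ell_1$ or $\ell_2$ distance, in any dimension, a deterministic algorithm computes in time $N^{O(\eta^{-2}\varepsilon^{-2}\delta^{-1})}$ a number $L$ with*
$$CA_\eta(e,\varepsilon e)-\delta\le L\le CA(e).$$

*Proof.* Deferred to Appendix C. ∎

Thus every attack leaves accuracy at least $L$. Conversely, one real attack of size at most $e$ leaves at most an $L+\delta$ fraction of the testing examples *securely* correct. Here "securely" means that the margin exceeds $\varepsilon e$ however the distances to added examples are changed within a factor $1+\eta$.

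### 3.3 Limits of Joint Certification

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form.

**Gap-ETH:** There are constants $\gamma,\lambda\in(0,1)$ and $D\ge1$ such that no randomized $O(2^{\lambda\nu})$-time algorithm solves the following problem. Given a 3CNF formula with $\nu$ variables, each in at most $D$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least $\gamma\nu$ clauses.

**Theorem 5.** *The following hold already for two labels and inputs in $\{0,1\}^d$ under $\ell_1$ or $\ell_2$ distance.*

*(a) Assume Gap-ETH. There are constants $\alpha,\varepsilon_0,\delta_0>0$ such that, for all fixed $\varepsilon\le\varepsilon_0$ and $\delta\le\delta_0$, neither kNN nor rNN admits an $O(N^{\alpha\varepsilon^{-2}\log(1/\delta)})$-time algorithm that returns $L$ with*
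$$CA_\infty(\lfloor(1+\varepsilon)e\rfloor,\varepsilon e)-\delta\le L\le CA(e).$$

*(b) For kNN, it is NP-hard to return $L$ with $CA_\infty(\lfloor1.1e\rfloor)-0.1\le L\le CA(e)$.*

*Proof.* Deferred to Appendix D. ∎

Under Gap-ETH, part (a) shows that the exponent of Theorem 3 is optimal up to a constant factor, as is that of Corollary 1 for two labels. In particular, neither tolerance can be set to zero in polynomial time. Part (b) shows that Corollary 1 has no analogue for kNN unless P = NP.

## 4 Evaluation

We compare certificates analytically on three families of instances, and report no experiments. Each instance has two labels, and every testing example has label 1. On any instance, one may also report the larger of our bound and an earlier one.

**Comparing individual with joint certification for kNN:** Let $e=Jg$ for integers $J\ge2$ and $g\ge1$, and let $k\ge2(g+e)$ be even. Each list starts with $k/2+g$ examples of label 1, followed by $k$ of label 2. These initial examples are disjoint across lists. Removing $g$ examples breaks any one prediction, so every individual certificate is 0 from poisoning size $g$ onward.

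Suppose $f_i$ of the initial label-1 examples of $\mathbf x_i$ are removed. The others remain neighbors, so $\mu_i\ge2(g-f_i)$. Since $\sum_if_i\le e$, at most $2J$ margins are at most $g$. Theorem 3, with lists alone and $\varepsilon=1/J$, certifies at least $1-\delta-2J/t$ at poisoning size $Jg$.

**Comparing with grouping for rNN:** Take $t$ distinct testing inputs in $\{0,1\}^d$ and $r=1/2$. The training dataset has $g$ copies of each testing example, where $10\mid g$. All predicted labels agree, so the groups of Jia et al. are singletons, and their bound is 0 once $e\ge g/2$.

If $f_i$ copies of $\mathbf x_i$ are removed, then $\mu_i\ge g-e-f_i$. For $e=0.9g$ and $\varepsilon=1/20$, a margin of at most $\varepsilon e$ requires $f_i\ge0.055g$. Theorem 3, with lists alone, certifies at least $1-\delta-17/t$.

**Impact of geometry:** Keep the last dataset, and use either rNN or kNN with $k=g$. The bounds of Jia et al. are 0 for both once $e\ge g/2$. Take $\eta=1/2$, and let $f_i$ count the examples removed or added exactly at $\mathbf x_i$. Then $\mu_i\ge g-2f_i$ and $\sum_if_i\le2e$. For $e=Jg$ with $J<t$ and $\varepsilon=1/(2J)$, Theorem 4 certifies at least $1-\delta-8J/t$. The gain in certified poisoning size is therefore unbounded for both algorithms.

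## 5 Related Work

**Certified defenses against data poisoning attacks and backdoor attacks:** Bagging (Jia et al., 2021), partition aggregation (Levine and Feizi, 2021), finite aggregation (Wang et al., 2022), and run-off elections (Rezaei et al., 2023) certify predictions individually. Exact certificates over many predictions use integer programs (Chen et al., 2022; Sabanayagam et al., 2025; Sosnin et al., 2026). Chen et al. obtain a faster, looser bound by splitting the testing dataset into small parts.

**Nearest neighbors and robustness:** The closest work is Jia et al. (2022), from which we take the threat model and the idea of joint certification. Li et al. (2023) certify and falsify the robustness of individual kNN predictions. Vartanian et al. (2023) prove that optimal insertion attacks on kNN are NP-hard to find, even for one inserted point. Centurion et al. (2023) approximate optimal label flipping within an additive $\varepsilon n$ in time $n\cdot2^{2^{O(d+k/\varepsilon)}}$. Their guarantee needs no tolerance on votes, while ours covers general attacks and unbounded $d$ and $k$.

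**Sampling and hardness techniques:** Enumerating small samples is due to Lipton et al. (2003), among others. Cheng et al. (2015) obtain the exponent $O(\varepsilon^{-2}\log(1/\delta))$ for bicriteria optimization over a simplex, including a voting objective. Combining sampling with linear programming and rounding goes back to Arora et al. (1995). Appendix C adapts the perceptron-based covering argument of Zhang (2002) and the rounding used for closest string problems by Li et al. (2002). Diakonikolas et al. (2020) use anti-concentration to prove a tight inverse-square exponent for learning margin halfspaces under Gap-ETH. Appendix D applies that idea to votes and also obtains the factor $\log(1/\delta)$.

## 6 Conclusion and Future Work

Both kNN and rNN admit nearly optimal joint certificates in polynomial time, for unbounded $k$, poisoning size, and dimension. For list-based certificates, the best possible exponent is $\Theta(\varepsilon^{-2}\log(1/\delta))$ under Gap-ETH. It remains open 1) to obtain implementations that are fast on benchmark datasets, 2) to determine the optimal exponent in Theorem 4, and 3) to treat other distances and unquantized features in that theorem.

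## A Proof of Theorem 1

Call an example *optional* if it lies in the upper set but not the lower set. For rNN, the possible neighbor sets are the lower set together with any subset of the optional examples. The least value of $s_y-s_b$ is therefore $s_y^--s_b^+$. It remains to treat kNN.

*Every placement has margin at least the right side of (2).* Let $\rho$ be the distance of the $k$th neighbor in the placement. Let $\tau$ be the largest index of a clean example that is a neighbor or has distance below $\rho$, with $\tau=0$ if there is none. Then $(\tau,\rho)$ is a cut, and the neighbor set lies between its lower and upper sets. For every $b\ne y$, this gives three bounds:

- The two inclusions give $s_y-s_b\ge s_y^--s_b^+$.
- The neighbor set adds $k-s^-$ examples to the lower set, so $s_y-s_b\ge s_y^--s_b^--(k-s^-)$.
- It omits $s^+-k$ examples of the upper set, so $s_y-s_b\ge s_y^+-s_b^+-(s^+-k)$.

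*Some placement has margin at most the right side of (2).* Fix a cut and $b\ne y$. Every optional example has $\rho\in\pi_i$, and we place it at distance $\rho$. Place the other added examples anywhere in their intervals. Members of the lower set now have distance at most $\rho$, and examples outside the upper set have distance at least $\rho$. We may therefore break ties so that the lower set comes first and the optional examples come next. Among the latter, put label $b$ first and label $y$ last.

Let $G(j)$ be the number of labels $y$ minus the number of labels $b$ among the first $j$ examples. Put
$$j_1=s^-+s_b^+-s_b^-,\qquad j_2=s^+-s_y^++s_y^-.$$
Then $G=s_y^--s_b^+$ on $[j_1,j_2]$, and $G$ changes by at most 1 per step. Hence
$$G(k)\le s_y^--s_b^++\max\{0,\ j_1-k,\ k-j_2\},$$
and the right side equals the maximum in (2). ∎

## B Proof of Theorem 2

$CA_\infty(e)$ depends only on the permitted data, and it is valid by (1). Maximality follows once we construct the stated instance.

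Let $H=2n+1$, and use $t$ blocks of $2H$ bits. The input $\mathbf x_i$ has $1^H0^H$ in block $i$ and zeros elsewhere. For $h\in\{0,\dots,H\}^t$, let $\mathbf z_h$ have $0^{h_i}1^H0^{H-h_i}$ in block $i$, for every $i$. Then
$$\|\mathbf z_h-\mathbf x_i\|_1=\|\mathbf z_h-\mathbf x_i\|_2^2=(t-1)H+2h_i.$$
Put each clean example at $\mathbf z_h$, where $h_i\in[n]$ is its position in list $i$. For rNN, add $n$ to $h_i$ if the example is marked as outside the radius of $\mathbf x_i$. Set $r=(t-1)H+2n$, or its square root for $\ell_2$. This realizes the lists.

Take an attack attaining $CA_\infty(e)$, with a worst placement for each $i$. Remove the same clean examples. Put each added example at $\mathbf z_h$, where $h_i=0$ if it is a neighbor in placement $i$ and $h_i=H$ otherwise. Every $\mathbf x_i$ then has exactly the neighbors it has in its placement. So $CA(e)\le CA_\infty(e)$, and (1) gives equality. ∎

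## C Proof of Theorem 4

Let $p\in\{1,2\}$. We use $f(\mathbf z,\mathbf x)=\|\mathbf z-\mathbf x\|_p^p$ in place of the distance and $r^p$ in place of $r$. This changes no neighbor set, and Theorems 1 and 3 do not use the triangle inequality. A factor $1+\eta$ in $f$ is at most a factor $1+\eta$ in distance, so it suffices to prove the theorem for $f$. Put
$$\zeta=\eta/50,\qquad\beta=\varepsilon\delta/8,\qquad\kappa=\beta\zeta^2/4.$$

**Constructing a small cover:** There is a map $\phi$ into Euclidean space with $\|\phi(\mathbf z)-\phi(\mathbf x)\|_2^2=f(\mathbf z,\mathbf x)$. It is the identity for $p=2$ and the coordinatewise unary encoding for $p=1$.

Each input that equals a testing input receives the box consisting of its exact values of $f$. For any other input $\mathbf z$, let $\mathbf x_o$ be a nearest testing input, and define
$$a=f(\mathbf z,\mathbf x_o)\in[dQ^p],\qquad b_i=f(\mathbf x_o,\mathbf x_i),\qquad m_i=a+b_i.$$
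We have $a\le f(\mathbf z,\mathbf x_i)$. The triangle inequality for $\sqrt f$ then gives $b_i\le4f(\mathbf z,\mathbf x_i)$, so $f(\mathbf z,\mathbf x_i)\ge m_i/5$. With $\mathbf v=\phi(\mathbf z)-\phi(\mathbf x_o)$ and $\mathbf q_i=\phi(\mathbf x_i)-\phi(\mathbf x_o)$,
$$f(\mathbf z,\mathbf x_i)=m_i-2\langle\mathbf v,\mathbf q_i\rangle.$$

Start from $\mathbf v'=0$. While some $i$ has $|\langle\mathbf v-\mathbf v',\mathbf q_i\rangle|>\zeta m_i$, add $\pm(\zeta a/m_i)\mathbf q_i$ to $\mathbf v'$, using the sign of that inner product. Each step lowers $\|\mathbf v-\mathbf v'\|_2^2$ by at least
$$2\zeta^2a-\zeta^2a^2b_i/m_i^2\ge\zeta^2a.$$
Since $\|\mathbf v\|_2^2=a$, there are at most $\zeta^{-2}$ steps. At the end, put $\rho_i=m_i-2\langle\mathbf v',\mathbf q_i\rangle$. For all $i$,
$$f(\mathbf z,\mathbf x_i)\in\pi_i:=[\rho_i-2\zeta m_i,\ \rho_i+2\zeta m_i]\cap[m_i/5,\infty).$$
The box $\pi$ is computable from $o$, $a$, and a sequence of at most $\zeta^{-2}$ signed indices. We enumerate all $N^{O(\eta^{-2})}$ such candidates $(o,a,\pi)$.

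**Discarding unrealizable boxes:** Keep a candidate if there are a set $H$ of at most $1/\kappa$ coordinates and a random input $\mathbf Z$ with independent coordinates such that:

1. $Z_j$ is constant for $j\in H$;
2. $|Z_j-x_{oj}|^p\le\kappa a$ always holds for $j\notin H$;
3. $\mathbb Ef(\mathbf Z,\mathbf x_o)=a$, and $\mathbb Ef(\mathbf Z,\mathbf x_i)\in\pi_i$ for all $i$.

Once $H$ and its constants are fixed, this is a linear program in the probabilities of the coordinate values. The test therefore takes time $N^{O(1/\kappa)}$. The candidate built from an actual input $\mathbf z$ passes, with $\mathbf Z=\mathbf z$ and $H=\{j:|z_j-x_{oj}|^p>\kappa a\}$. So the kept boxes and the exact boxes form a cover $\mathcal P$.

Fix a kept box and its $\mathbf Z$. Write $a_j=|Z_j-x_{oj}|^p$ and $b_{ij}=|x_{oj}-x_{ij}|^p$. For both values of $p$,
$$\big||Z_j-x_{ij}|^p-b_{ij}\big|\le a_j+2\sqrt{a_jb_{ij}}.$$
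By independence and conditions 1–3,
$$\operatorname{Var}f(\mathbf Z,\mathbf x_i)\le\sum_{j\notin H}\mathbb E[2a_j^2+8a_jb_{ij}]\le\kappa a(2a+8b_i)\le4\kappa m_i^2.$$
By Chebyshev's inequality, $f(\mathbf Z,\mathbf x_i)$ is within $\zeta m_i$ of its mean with probability at least $1-\beta$. In that event, every $\rho\in\pi_i$ satisfies $|f(\mathbf Z,\mathbf x_i)-\rho|\le5\zeta m_i\le\eta\rho/2$. Since $1-\eta/2\ge1/(1+\eta)$, this implies
$$\pi_i\subseteq\big[f(\mathbf Z,\mathbf x_i)/(1+\eta),\ (1+\eta)f(\mathbf Z,\mathbf x_i)\big].\tag{6}$$
An exact box satisfies (6) with a constant $\mathbf Z$.

**Computing the certificate:** Apply Theorem 3 to $\mathcal P$ with tolerances $\varepsilon/2$ and $\delta/2$. The total time is as claimed, and
$$CA_{\mathcal P}(e,\varepsilon e/2)-\delta/2\le L\le CA(e).$$
Take an attack attaining $CA_{\mathcal P}(e,\varepsilon e/2)$, and replace each added box by a draw of its $\mathbf Z$. Call an added example *misplaced for $i$* if (6) fails. By Markov's inequality, more than $\varepsilon e/4$ examples are misplaced for $i$ with probability at most $4\beta/\varepsilon=\delta/2$. Fix an outcome in which this happens for at most $\delta t/2$ indices.

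For any other index, start from its worst placement and move each misplaced example to its true distance. The result is a placement allowed in the definition of $CA_\eta$. In each move, at most one example enters the neighbor set and at most one leaves it. So the margin rises by at most $\varepsilon e/2$ in total. Therefore
$$CA_\eta(e,\varepsilon e)\le CA_{\mathcal P}(e,\varepsilon e/2)+\delta/2\le L+\delta.\qquad∎$$

## D Proof of Theorem 5

**From set systems to nearest neighbors:** Suppose we are given sets $F_1,\dots,F_t\subseteq U$ and integers $0\le g_i\le e$. Put $K=|U|+3e$. The elements of $U$ become training examples of label 1. Each $\mathbf x_i$ has label 1 and its own *private* training examples.

- For rNN, the neighbors of $\mathbf x_i$ are $F_i$, enough private examples to bring label 1 to $K+g_i+e$ votes, and $K$ private examples of label 2.
- For kNN, let $k=2K$. The list of $\mathbf x_i$ starts with $F_i$ and private examples of label 1, numbering $K+g_i$ together. Next come $2K$ private examples of label 2.

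Complete the lists arbitrarily and realize them by Theorem 2, so that $CA(e)=CA_\infty(e)$. The instance has two properties.

**(Y)** If some $R\subseteq U$ with $|R|\le e$ has $|R\cap F_i|\ge g_i$ for all $i$, then $CA(e)=0$. To see this, remove $R$, and for rNN also add $e$ examples of label 2 as neighbors of every testing input. Label 2 wins ties.

**(N)** Consider an attack of size $e'\le2e$ with arbitrary placements. All but at most $2e$ testing inputs lose no private example. These satisfy
$$\mu_i\ge g_i-|R\cap F_i|-(e'-e)\ \text{ for rNN},\qquad\mu_i\ge2(g_i-|R\cap F_i|)\ \text{ for kNN}.$$
The first bound counts votes directly. The second holds because $K+g_i+2e\le k$, so every survivor among the first $K+g_i$ examples remains a neighbor.

**Part (b):** By Feige (1998), given a family of sets and an integer $e$, it is NP-hard to distinguish whether some $e$ sets cover all points or any $e$ sets cover at most a $0.7$ fraction. Let $U$ be the family. For each point, create $20e$ testing inputs with $g_i=1$, where $F_i$ consists of the sets containing the point.

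In the first case, (Y) gives $L\le0$. In the second case, averaging shows that any $\lfloor1.1e\rfloor$ sets cover at most a $0.77$ fraction. Then (N) gives $CA_\infty(\lfloor1.1e\rfloor)\ge0.23-2e/t\ge0.13$, so $L>0$.

**Part (a), construction:** Take a formula as in Gap-ETH, and set
$$\kappa=\frac{\gamma}{24D},\quad M=\Big\lfloor\Big(\frac{\kappa}{50\varepsilon}\Big)^2\Big\rfloor,\quad B=\Big\lfloor\log_{11}\frac{\kappa}{4\delta}\Big\rfloor,\quad h=\Big\lceil\frac{BM}{\kappa}\Big\rceil,\quad e=2h.$$
For small enough $\varepsilon_0$ and $\delta_0$, we have $M,B\ge1$ and $h\ge\alpha'\varepsilon^{-2}\log(1/\delta)$, where $\alpha'>0$ depends only on $\kappa$. We may assume that $\nu$ is large in terms of $\varepsilon$ and $\delta$.

Split the variables into blocks $V_a$, $a\in\mathbb Z_h$, of size at most $q=\lceil\nu/h\rceil$. Classify the clauses by the set of blocks they meet. Deal each of these at most $2^h$ classes evenly into blocks $W_b$, $b\in\mathbb Z_h$. For large $\nu$:

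- each $W_b$ has at most $2D\nu/h$ clauses;
- each $V_a$ meets at most $2D\nu/h$ clauses;
- each $V_a$ meets at most $3D\nu/h^2$ clauses of any one $W_b$.

Let $U$ be the disjoint union of $2h$ *groups*. Group $U_a$ consists of all assignments to $V_a$. Group $U_b'$ consists of the assignments to the variables of $W_b$ that satisfy $W_b$. For $\sigma\in U_a\cup U_b'$, let $\sigma|_{ab}\in\mathbb F_2^q$ list its values on the variables shared by $V_a$ and $W_b$, in a fixed order and padded with zeros.

We create two kinds of tests $(F,g)$.

1. For $\xi\in\{0,1\}^{2h}$, let $F$ be the union of the groups selected by $\xi$, and let $g$ be their number.
2. For $s\in\mathbb Z_h$, $\omega\in\mathbb F_2^q$, and $\xi\in\{0,1\}^h$, let $g=h$. For each $a$, with $b=a+s$, the set $F$ contains the $\sigma\in U_a$ with $\langle\omega,\sigma|_{ab}\rangle=\xi_a$ and the $\sigma\in U_b'$ with $\langle\omega,\sigma|_{ab}\rangle\ne\xi_a$.

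Repeat each test of the first kind $h2^{q-h}$ times, so that each kind makes up half of the tests.

**Satisfiable formulas:** Let $R$ consist of the $2h$ restrictions of a satisfying assignment. It has one element in each group. In a test of the second kind, exactly one of its two elements in $U_a\cup U'_{a+s}$ lies in $F$. So $|R\cap F|=g$ for every test, and (Y) gives $L\le0$.

**Formulas far from satisfiable:** Fix $R\subseteq U$ with $|R|\le(1+\varepsilon)e$. For either kind of test, with all indices other than $\xi$ fixed,
$$|R\cap F|-g=\frac{|R|-e}{2}+\frac12\sum_a(-1)^{\xi_a}X_a,\tag{7}$$
where the $X_a$ are integers that do not depend on $\xi$. For the first kind, $X_a$ is 1 minus the number of elements of $R$ in the corresponding group. For the second kind, each element of $R\cap(U_a\cup U'_{a+s})$ lies in $F$ for exactly one value of $\xi_a$. There $X_a$ is the count for $\xi_a=0$ minus the count for $\xi_a=1$.

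We claim that at least a $\kappa/2$ fraction of the tests have at least $\kappa h$ nonzero $X_a$. Call a group *good* if it contains exactly one element of $R$. If at least $\gamma h/(4D)$ groups are not good, the tests of the first kind prove the claim.

Otherwise, combine the elements of $R$ in the good groups $U_a$, and extend them arbitrarily to a full assignment. This assignment violates at least $\gamma\nu$ clauses. At most $\gamma\nu/2$ clauses lie in or meet a block whose group is not good. Each remaining violated clause lies in some $W_b$ and meets some $V_a$ such that $U_a$ and $U_b'$ are good and their elements of $R$ disagree on a shared variable. So there are at least
$$\frac{\gamma\nu/2}{3D\nu/h^2}=4\kappa h^2$$
such pairs $(a,b)$.

For each such pair, a random $s$ equals $b-a$ with probability $1/h$. Independently, a random $\omega$ gives the two restrictions different inner products with probability $1/2$. When both happen, $X_a=\pm2$. The number of nonzero $X_a$ thus has mean at least $2\kappa h$ and is at most $h$. It is therefore at least $\kappa h$ with probability at least $\kappa$, which proves the claim.

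Now fix indices for which at least $\kappa h\ge BM$ coefficients are nonzero, and let $\xi$ be uniform. Split the nonzero coefficients into $B$ parts of size at least $M$. The signed sum $S$ of a part is symmetric, with $\mathbb ES^2\ge M$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality applied to $S^2$ gives
$$\Pr[S\le-\sqrt M/2]\ge\frac12\cdot\frac{(3/4)^2}{3}>\frac1{11}.$$
The parts are independent. So with probability at least $11^{-B}$, (7) is at most $\varepsilon e/2-B\sqrt M/4$. Since $e\le4BM/\kappa$ and $\sqrt M\le\kappa/(50\varepsilon)$, we have $\frac52\varepsilon e\le B\sqrt M/5$. In this event, therefore, $g-|R\cap F|>2\varepsilon e$.

This inequality thus holds for at least a $(\kappa/2)11^{-B}\ge2\delta$ fraction of the tests, for every $R$. By (N),
$$CA_\infty(\lfloor(1+\varepsilon)e\rfloor,\varepsilon e)\ge2\delta-2e/t>\delta$$
for large $\nu$. Hence $L>0$.

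**Running time:** We have $|U|\le2h\cdot2^{6D\nu/h}$ and $t=2h\cdot2^{q+h}$. For fixed $h$, the size and construction time of the instance are therefore $O(2^{C\nu/h})$, where $C$ depends only on $D$. Choose $\varepsilon_0$ small enough that $h\ge C/\lambda$, and put $\alpha=\lambda\alpha'/C$. An algorithm as in part (a) would then distinguish the two kinds of formulas in time $O(2^{\lambda\nu})$, contradicting Gap-ETH. ∎
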